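\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\topt}{\tau_{\sf opt}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Exactly perfect transmission through arbitrarily deep sparse random media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest transmission coefficient of a 2D, transversely periodic slab of $N$ layers, each containing one randomly placed nonabsorbing point scatterer. We keep only the propagating modes, whose number $M\ge2$ is fixed. We assume that the layers are independent and a few wavelengths thick, and that the scatterer strengths have a bounded density, compactly supported in $(0,\infty)$ and bounded below on an interval. At a generic frequency and angle of incidence, the largest transmission coefficient then decays exponentially in $N$. We prove that it nevertheless equals $1$ \emph{exactly} at many nearby frequency--angle pairs. For almost every pair and every $0<\theta<1$, with probability tending to one, at least $N^{2-2\theta}/\log^5N$ such pairs lie within distance $N^{-\theta}$. No scatterer is adjusted.

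A second theorem holds at every depth, for any stationary sequence of layers and any distribution of strengths. Allow the scatterer at one end of the slab to be weakened. In a band free of mode thresholds, the expected number of frequencies at which this gives exactly perfect transmission, summed over the two ends, is at least the Weyl count of modes of one layer in the band, minus two. This bound persists when evanescent modes are kept, provided that trapped modes are also counted.
\end{abstract}

\section{Introduction}\label{sec:intro}

A thick coat of paint reflects nearly all the light that falls on it, even if it absorbs none. Random matrix theory predicts that a few incident waves escape this fate, because the transmission coefficients have a bimodal distribution that reaches up to $1$ \cite{Dor,MPK,PMP,Bee}. Wavefront shaping experiments support the prediction \cite{VM}. The bimodal law has also been obtained from field theory \cite{Naz,GG}, and the evolution equation behind it has been derived rigorously in a weak-disorder scaling limit \cite{BBD}. Jin, Nadakuditi and Michielssen \cite{JNM} considered sparse media with one point-like scatterer per layer, and asked in what sense a deep medium of this kind supports perfect transmission. Under a conjectured isotropy, they computed the limiting distribution when the number of layers $N$ is proportional to the number of modes $M$.

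These results concern coefficients that are close to $1$, and they stop at the localization length. If $M$ is fixed and $N\to\infty$, all transmission coefficients at a typical frequency are exponentially small. Localized media are known to have high transmission peaks, caused by single resonances \cite{LK,Azb} or by ``necklaces'' of coupled ones \cite{Pen,Bli}. Exactly perfect transmission is a stronger requirement: the complex number $\det r$, where $r$ is the reflection matrix, must vanish. Its zeros are studied in \cite{BCP,SHS}, and in general two real parameters must be tuned to reach one. This parameter count does not show that a given sample has any zero. They are known to occur when forced by mirror symmetry \cite{BCP}, by design \cite{KHP}, or by a Brewster-type condition under which the individual layers do not reflect \cite{SSWC}. We know of no existence proof for a random sample without such structure.

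In this paper we show that, in the layered model of \cite{JNM}, perfect transmission in the deep medium limit holds literally. The two parameters are those of the illumination, namely its frequency and its angle. Under the assumptions of Theorem~\ref{thm:deep} (propagating modes only, fixed $M\ge2$, sufficiently thick independent layers, and strengths with a suitable density), an unmodified sample has, with probability tending to one, at least $N^{2-\epsilon}$ frequency--angle pairs at which some wavefront passes with no reflection at all. Thus the number of such pairs grows with depth while the typical transmission tends to zero. Theorem~\ref{thm:weyl} treats every $N$ and $M$ and every refractive index distribution, at the price of adjusting one scatterer. Its lower bound does not depend on the depth.

The proof of Theorem~\ref{thm:deep} makes the necklace picture of \cite{Pen,Bli} exact. Two scatterers, near depths $N/3$ and $2N/3$, divide the slab into three opaque mirrors. Each of the two resonates along a curve in the frequency--angle plane. We show that such curves cross transversally, and that a typical crossing lies exponentially close to a zero of $\det r$. The gain--loss matrix used to detect this zero is a version of the one in \cite{BCP,SHS}, and averaging over a single strength goes back to Wegner \cite{Weg}. Theorem~\ref{thm:weyl} rests on a winding argument modeled on the Thouless pump and its scattering formulation \cite{Tho,BGO}.

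Section~\ref{sec:setup} gives the model and the results. Section~\ref{sec:background} collects localization estimates. In Section~\ref{sec:two} we reduce perfect transmission to the crossing of two resonance curves, and in Section~\ref{sec:one} we construct such curves. Sections~\ref{sec:count} and \ref{sec:weyl} prove the two theorems. The estimates of Section~\ref{sec:background} and one algebraic reduction are derived in the Appendices.

\section{Setup}\label{sec:setup}

The slab has period $D$ in $x$ and consists of $N$ layers of thickness $\ell$. Layer $j$ contains a thin cylinder at $(x_j,Y_j)$, where $Y_j=(j-1)\ell+y_j$ and $(x_j,y_j)\in[0,D]\times[0,\ell]$. We treat it as a point scatterer of real strength $\beta_j\neq0$ and write $s_j=1/\beta_j$. For a cylinder of refractive index $n_d$, the strength is approximately its cross-sectional area times $n_d^2-1$. The TM field satisfies
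\[
\Delta\psi+k^2\Big(1+\sum_j\beta_j\delta_{(x_j,Y_j)}\Big)\psi=0,\qquad \psi(x+D,y)=e^{iqD}\psi(x,y).
\]
The wavenumber $k$ fixes the frequency and the Bloch parameter $q$ fixes the angle of incidence; the case treated in \cite{JNM} is $q=0$. We write $p=(k,q)$.

Let $q_n=q+2\pi n/D$ and $\kappa_n=\sqrt{k^2-q_n^2}$. The $M$ modes with $|q_n|<k$ propagate, and $\bar\kappa$ denotes the mean of their $\kappa_n$. A \emph{threshold} is a point at which some $\kappa_n$ vanishes. We call $p$ \emph{regular} if $M\geq 1$, $p$ is not a threshold, and $q\notin(\pi/D)\mathbb Z$. As in \cite{JNM}, we keep only the propagating modes unless we say otherwise. Between scatterers,
\[
\psi=\sum_n\kappa_n^{-1/2}\big(z_n^+e^{i\kappa_ny}+z_n^-e^{-i\kappa_ny}\big)e^{iq_nx}.
\]
Define $v=(v^+,v^-)\in\CC^{2M}$ and $\nu>0$ by
\begin{equation}\label{eq:v}
v^\pm_n(x,y)=\frac{k}{\sqrt{2D\kappa_n}}\,e^{-iq_nx\mp i\kappa_ny},\qquad \nu=\tfrac12\|v\|^2 .
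\end{equation}
We refer the amplitudes in each layer to its left edge. Scatterer $j$ then maps its incoming amplitudes $z_j=(z_j^+,z_j^-)$ to the outgoing amplitudes
\begin{equation}\label{eq:Sj}
S_jz_j=z_j+ic_jv_j,\qquad (s_j-i\nu)c_j=v_j^*z_j,\qquad v_j=v(x_j,y_j),
\end{equation}
where $^*$ is the conjugate transpose. The matrix $S_j$ is unitary. With $E=\diag(e^{i\kappa_n\ell})$, neighboring layers are coupled by
\begin{equation}\label{eq:prop}
z_{j+1}^+=E\,(S_jz_j)^+,\qquad z_{j-1}^-=E\,(S_jz_j)^- .
\end{equation}

\subsection{Transparent points}

Let $r$ and $t$ be the $M\times M$ reflection and transmission matrices for incidence from the left. The largest transmission coefficient is $\topt=\|t\|^2$. We call $p$ a \emph{transparent point} of the slab if $\topt(p)=1$. Since $r^*r+t^*t=I$, this means that $\det r(p)=0$.

Our first result uses the following hypothesis.
\begin{itemize}
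\item[(R)] The triples $(x_j,y_j,s_j)$ are i.i.d. The position is uniform on $[0,D]\times[0,\ell]$ and independent of $s_j$. The law of $s_j$ has a bounded density with compact support in $(0,\infty)$. This density is bounded below by a positive constant on some closed interval $\JJ$ of positive length.
\end{itemize}
For example, the refractive indices may be uniform on any compact interval in $(1,\infty)$, however short.

\begin{theorem}\label{thm:deep}
Assume {\rm(R)} and keep only the propagating modes. For Lebesgue-almost every $p_0$ at which
\begin{equation}\label{eq:sparse}
M\ge2\qquad\text{and}\qquad \ell\,\bar\kappa>4\pi,
\end{equation}
the following hold as $N\to\infty$ with all other parameters fixed.
\begin{enumerate}
\item[(a)] Almost surely, $N^{-1}\log\topt(p_0)$ converges to a negative constant.
\item[(b)] For every $\theta\in(0,1)$, with probability tending to one, the disc $|p-p_0|\le N^{-\theta}$ contains at least $N^{2-2\theta}/\log^5N$ transparent points.
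\end{enumerate}
In particular, for every $\epsilon>0$, any nonempty open set on which Eq.~\eqref{eq:sparse} holds contains at least $N^{2-\epsilon}$ transparent points with probability tending to one.
\end{theorem}

The second condition in Eq.~\eqref{eq:sparse} is our sparsity condition. For large $M$ we have $\bar\kappa\approx\pi k/4$, so it asks that $\ell$ exceed about $2.6$ wavelengths. The layered simulations in \cite{JNM} use about $12$.

For the second result, fix $q$ and a band $[k_-,k_+]$ that contains no threshold and on which $M\ge1$. The Weyl count of modes of one empty layer in this band is
\begin{equation}\label{eq:omega}
\omega=\frac{\ell}{\pi}\sum_n\big(\kappa_n(k_+)-\kappa_n(k_-)\big)\ \ge\ \frac{M\ell}{\pi}(k_+-k_-).
\end{equation}
A \emph{reflectionless solution} is a nonzero field with no left-going propagating wave on either side of the slab. If only propagating modes are kept, one exists exactly when $\topt=1$. If evanescent modes are kept, it may instead be a trapped mode, which has no propagating part outside the slab. Let $Z_R\le\infty$ be the number of $k$ in the band for which, for some $u\in[0,1]$, replacing the last strength $\beta_N$ by $u\beta_N$ produces a reflectionless solution. Define $Z_L$ in the same way using $\beta_1$.

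\begin{theorem}\label{thm:weyl}
Let $(x_j,y_j,s_j)$ be any stationary sequence, and let $N\ge2$ and $\ell>0$ be arbitrary. The following hold with propagating modes only. They also hold with the evanescent modes included, if the scatterers are at distinct points.
\begin{enumerate}
\item[(a)] $\EE[Z_L+Z_R]\ge\omega-2$. If the layers are i.i.d., with uniform positions independent of the strengths, then $\EE Z_R\ge\omega/2-1$.
\item[(b)] Suppose that the layers are i.i.d.\ and $\omega>2$, and let $2\le d\le N$ be an integer. With probability at least $1-1/d!$, some block of $\lfloor N/d\rfloor+1$ consecutive layers, taken as a slab by itself, has $Z_L+Z_R\ge1$.
\end{enumerate}
\end{theorem}

We expect $N^2$ to be the true order of the number of transparent points in a fixed region, but we prove no upper bound. Theorem~\ref{thm:deep} does not cover identical cylinders. Its resonances are coupled to the outside exponentially weakly, so we make no claim of robustness to absorption.

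\section{Background: transfer and Green's matrices of a deep slab}\label{sec:background}

In this section $p$ is regular and the layers are i.i.d. Their law may be any one with a bounded, compactly supported density on $[0,D]\times[0,\ell]\times(0,\infty)$. Constants $C,c>0$ may depend on $p$ and on this law, but never on the number of layers.

Put $J=\diag(I,-I)$ and $\mathsf E=\diag(E,E^{-1})$. By Eqs.~\eqref{eq:Sj} and \eqref{eq:prop}, the transfer matrix of layer $j$ is
\begin{equation}\label{eq:T}
T_j=\mathsf E\,(I+\beta_jX_j),\qquad X_j=iJv_jv_j^* .
\end{equation}
Since $v^*Jv=0$, we have $X_j^2=0$ and $T_j\in SU(M,M)$. To \emph{empty} a layer is to set $\beta_j=0$, so that $S_j=I$. The transfer matrix of a stack has singular values $e^{\pm\chi_i}$ with $\chi_1\ge\dots\ge\chi_M\ge0$, and its transmission coefficients are $1/\cosh^2\chi_i$ \cite{Bee}.

For an interval $\Lambda$ of layers, write Eq.~\eqref{eq:prop} as $z=\UU z+f$, where $z=(z_j)_{j\in\Lambda}$ and $f$ is a source. The operator $\UU$ discards the waves that leave $\Lambda$. If $z=\UU z$, conservation of flux shows that no wave leaves, and Eq.~\eqref{eq:T} then gives $z=0$. So there are no trapped modes, and the \emph{Green's matrix} $G=(I-\UU)^{-1}$ exists. Its $2M\times2M$ blocks are denoted $G_{jl}$.

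We will often use a small-ball estimate. Let $\mathcal V$ be a finite-dimensional normed space of real-analytic functions on a connected neighborhood of a compact box. If $\zeta$ has a bounded density on the box, then
\begin{equation}\label{eq:small}
\PP\big(|\phi(\zeta)|\le\eta\|\phi\|\big)\le C\eta^c\qquad(0\ne\phi\in\mathcal V,\ \eta>0).
\end{equation}
Indeed, the product of the box and the unit sphere of $\mathcal V$ is compact. It is therefore covered by finitely many neighborhoods, on each of which a fixed partial derivative of $\re\phi$ or $\im\phi$ stays away from zero. The sublevel set estimate of \cite{CCW} says that such a bound on a cube implies $|\{|\phi|\le\eta\}|\le C\eta^c$ there.

The next two lemmas are proved in Appendix~\ref{app:loc}.

\begin{lemma}\label{lem:minor}
There is an integer $m_0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\rho$ be the reflection matrix of $m_0$ random layers, with at most two prescribed layers emptied, backed by any fixed reflector of norm at most $1$. Let $\phi(\rho)$ be a linear combination of the minors of $\rho$, of orders $0,\dots,M$, whose coefficient vector has norm at least $1$. Then $\PP(|\phi(\rho)|\le\eta)\le C\eta^c$.
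\item[(b)] Let $\rho$ be either reflection matrix of a random stack of any length, with at most two prescribed layers emptied. For any fixed $\rho_1$ with $\|\rho_1\|\le1$, and any $W\geq1$,
\[
\PP\big(\|(I-\rho_1\rho)^{-1}\|+\|(I-\rho\rho_1)^{-1}\|>W\big)\le CW^{-c}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:decay}
There is $\gamma=\gamma(p)>0$ such that the following hold for each $\epsilon\in(0,1)$, with constants depending on $\epsilon$.
\begin{enumerate}
\item[(a)] A stack of $m$ layers satisfies $\PP(|\log\|t\|+\gamma m|>\epsilon m)\le Ce^{-cm}$.
\item[(b)] For any $\Lambda$ with at most two prescribed layers emptied, any $j,l\in\Lambda$ and any $W\ge1$,
\[
\PP\big(\|G_{jl}\|>We^{-(1-\epsilon)\gamma|j-l|}\big)\le CW^{-c}.
\]
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:deep}(a) follows from Lemma~\ref{lem:decay}(a) and the Borel--Cantelli lemma. We also need to carry decay estimates from one point to nearby points.

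\begin{lemma}\label{lem:stable}
Fix $\gamma'>0$ and a compact set free of thresholds. Let $p_1$ lie in this set and let $W\ge|\Lambda|$ be sufficiently large. Suppose that $\|G_{jl}(p_1)\|\le We^{-\gamma'|j-l|}$ for all $j,l\in\Lambda$. Then, for $|p-p_1|\le W^{-4}$, the block $G_{jl}(p)$ and its first and second derivatives in $p$ have norm at most $W^9e^{-\gamma'|j-l|}$.
\end{lemma}

\begin{proof}
The norm $\|B\|_\sharp=|\Lambda|\max_{j,l}\|B_{jl}\|e^{\gamma'|j-l|}$ is submultiplicative, and $\|G(p_1)\|_\sharp\le W^2$. Since $\UU$ couples only neighboring layers, its first two derivatives have $\sharp$-norm at most $CW$. A Neumann series gives $\|G(p)\|_\sharp\le2W^2$ on the disc. The identity $\partial G=G(\partial\UU)G$ then bounds the first two derivatives by $CW^5$ and $CW^8$.
\end{proof}

\section{A two-scatterer criterion for perfect transmission}\label{sec:two}

From here until Section~\ref{sec:weyl} we assume (R). Fix $\epsilon=1/400$ and two layers $a,b$ with
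\begin{equation}\label{eq:zones}
|a-N/3|\le\epsilon N/3,\qquad|b-2N/3|\le\epsilon N/3 .
\end{equation}
Let $G^\circ,r^\circ,t^\circ$ belong to the slab with these two layers emptied. For $j,l\in\{a,b\}$ define
\begin{equation}\label{eq:ABK}
A_l=(S_1G^\circ_{1l}v_l)^-,\qquad B_l=(S_NG^\circ_{Nl}v_l)^+,\qquad K_{jl}=i\big(v_j^*G^\circ_{jl}v_l-\nu\delta_{jl}\big).
\end{equation}
Thus $A_l$ and $B_l$ are the waves that a source at scatterer $l$ sends out through the left and right faces. Let $A$ and $B$ be the $M\times2$ matrices with these columns, and let $H=(K+K^*)/2$. None of these objects depends on $s_a$ or $s_b$.

We show in Appendix~\ref{app:F} that, if $r^\circ$ is invertible, then $p$ is a transparent point of the original slab whenever the $2\times2$ matrix
\begin{equation}\label{eq:F}
F=\diag(s_a,s_b)-H+\frac i2\,(A^*A-B^*B)+iB^*t^\circ(r^\circ)^{-1}A
\end{equation}
is singular.

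Given $\gamma_0>0$ and $C_1\ge1$, put $\vartheta=e^{-\gamma_0N/3}$. We call $p$ \emph{good} for $(a,b)$ if
\begin{align}
&\|G^\circ_{jl}(p)\|\le N^{C_1}e^{-(1-\epsilon)\gamma_0|j-l|}\quad\text{for all }j,l,\label{eq:G1}\\
&\min\big\{\|A_a(p)\|,\ \|B_b(p)\|,\ |K_{ba}(p)|\big\}\ge\vartheta^{1.01}.\label{eq:G2}
\end{align}
Informally, each third of the slab is then a mirror with amplitude transmission about $\vartheta$.

\begin{lemma}\label{lem:good}
For almost every $p_0$ with $M\ge1$ there are $\gamma_0$ and $C_1$ with the following property. If $\mathbb D_N$ are discs centered at $p_0$ whose radii tend to zero, then
\[
\EE\,\big|\{p\in\mathbb D_N:\ p\text{ is not good for }(a,b)\}\big|=o(|\mathbb D_N|),
\]
uniformly in $a,b$ satisfying Eq.~\eqref{eq:zones}.
\end{lemma}

\begin{proof}
First fix a regular $p$, and take a rational $\gamma_0$ with $|\gamma(p)/\gamma_0-1|<\epsilon/2$. For a large integer $C_1$, Lemma~\ref{lem:decay}(b) and a union bound give Eq.~\eqref{eq:G1} with probability $1-o(1)$.

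Next write $A_a=Lv_a$, where the matrix $L$ is independent of $(x_a,y_a)$. On left-going sources, $L$ is the transmission matrix of the layers left of $a$ multiplied by a factor $(I-\rho\rho')^{-1}$, where $\rho$ and $\rho'$ are contractions. The inverse of this factor has norm at most $2$. Hence $\|L\|\ge\|t_{[1,a-1]}\|/2$, where the subscript names the layers involved. The same argument applies to $B_b$. By Eq.~\eqref{eq:series} below, the $++$ block of $G^\circ_{ba}$ is the transmission matrix of the middle part between two such factors. So $\|G^\circ_{ba}\|\ge\|t_{[a+1,b-1]}\|/4$.

The entries of $v$ are linearly independent functions of the position. By Eq.~\eqref{eq:small}, pairing these matrices with $v_a$ and $v_b$ loses at most a factor $N$, with probability $1-o(1)$. Each of the three parts has at most $(1+2\epsilon)N/3$ layers, and $(1+\epsilon/2)(1+2\epsilon)<1.01$. Lemma~\ref{lem:decay}(a) now gives Eq.~\eqref{eq:G2} with probability $1-o(1)$.

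Thus the regular points are covered by countably many measurable sets, indexed by $(\gamma_0,C_1)$, on which $\max_{a,b}\PP(p\text{ is not good})\to0$. By Egorov's theorem and the Lebesgue density theorem, almost every $p_0$ is a density point of a set on which this convergence is uniform for one choice of $(\gamma_0,C_1)$. Fubini's theorem finishes the proof.
\end{proof}

The next lemma is deterministic. It turns a double resonance into an exact zero.

\begin{lemma}\label{lem:zero}
Fix $\gamma_0,C_1,C'$ and a compact set free of thresholds, and let $N$ be large. Let $p_*$ be a good point in this set at which $H_{aa}=s_a$ and $H_{bb}=s_b$. Suppose that the Jacobian matrix of $p\mapsto(H_{aa},H_{bb})$ at $p_*$ has an inverse of norm at most $C'$. Then there is a transparent point within distance $\vartheta^{1/2}$ of $p_*$.
\end{lemma}

\begin{proof}
We work on the disc $|p-p_*|\le\vartheta^{1/2}$. By Eqs.~\eqref{eq:zones} and \eqref{eq:G1} and Lemma~\ref{lem:stable}, the following bounds hold there, for the quantities shown and for their first derivatives:
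\begin{equation}\label{eq:sizes}
A_a,\ B_b,\ H_{ab}=O(\vartheta^{0.99}),\qquad A_b,\ B_a=O(\vartheta^{1.99}),\qquad t^\circ=O(\vartheta^{2.99}).
\end{equation}
In particular $\|(r^\circ)^{-1}\|\le2$. Put $h_a=s_a-H_{aa}$ and $h_b=s_b-H_{bb}$. Then
\begin{equation}\label{eq:Fapprox}
F=\begin{pmatrix}h_a+\frac i2\|A_a\|^2&-H_{ab}\\[2pt]-\overline{H_{ab}}&h_b-\frac i2\|B_b\|^2\end{pmatrix}+O(\vartheta^{2.98}).
\end{equation}

The second derivatives of $h=(h_a,h_b)$ are bounded by a power of $N$, so its derivative varies by $o(1)$ on the disc. Hence $h$ has a $2C'$-Lipschitz inverse, defined for $|h|\le\vartheta^{1/2}/(2C')$.

Let $\mu_1,\mu_2,\mu_3$ be the values of $\|A_a\|,|H_{ab}|,\|B_b\|$ at $p_*$. By Eq.~\eqref{eq:ImK} below, $K_{ba}-H_{ba}=O(\vartheta^{2.98})$. So all three numbers lie between $\vartheta^{1.01}/2$ and $C\vartheta^{0.99}$. Introduce coordinates $(u_1,u_2)$ by
\[
h_a=\frac{\mu_1\mu_2}{\mu_3}\,u_1,\qquad h_b=\frac{\mu_3\mu_2}{\mu_1}\,u_2,\qquad|(u_1,u_2)-(1,1)|\le\tfrac12 .
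\]
On this region $|h|$ and $|p-p_*|$ are $O(\vartheta^{0.97})$. By Eq.~\eqref{eq:sizes}, the quantities $\|A_a\|^2$, $|H_{ab}|^2$ and $\|B_b\|^2$ differ from $\mu_1^2$, $\mu_2^2$ and $\mu_3^2$ by $O(\vartheta^{2.95})$. The error term in Eq.~\eqref{eq:Fapprox} changes the determinant by $O(\vartheta^{3.95})$. Therefore
\begin{align*}
\re\det F&=\mu_2^2\,(u_1u_2-1)+O(\vartheta^{2.95}),\\
\im\det F&=\tfrac12\mu_1\mu_2\mu_3\,(u_2-u_1)+O(\vartheta^{3.92}).
\end{align*}
The two prefactors are at least $c\vartheta^{2.02}$ and $c\vartheta^{3.03}$. Dividing by them gives a continuous map that is uniformly $o(1)$-close to $(u_1u_2-1,\,u_2-u_1)$. The latter map has a single zero in the region, at $(1,1)$, and it is nondegenerate. By the stability of the Brouwer degree, $\det F$ also has a zero there.
\end{proof}

\section{Resonance curves of a single point-like scatterer}\label{sec:one}

We approximate $H_{aa}$ by a quantity that depends only on the layers near $a$. Let $G^{(a)}$ be the Green's matrix of the box $[a-m,a+m]$ with layer $a$ emptied, and set
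\[
g_a(p)=\re\big(i\,v_a^*G^{(a)}_{aa}v_a\big).
\]
This function does not depend on $s_a$. The \emph{resonance curve} of scatterer $a$ is $\{p:g_a(p)=s_a\}$. The next lemma shows that such a curve can pass near a given point while avoiding any given direction. It is the only place where Eq.~\eqref{eq:sparse} is used.

\begin{lemma}\label{lem:curve}
Let $p_0$ be regular and satisfy Eq.~\eqref{eq:sparse}, and let $\JJ'$ be the open middle third of $\JJ$. There is $c>0$ such that, for all large $m$ and every unit vector $\xi\in\mathbb R^2$,
\[
\PP\big(g_a(p_0)\in\JJ'\ \text{ and }\ |\partial_\xi g_a(p_0)|\ge c\big)\ge c .
\]
\end{lemma}

\begin{proof}
Let $\rho^L$ and $\rho^R$ be the reflection matrices of the two sides of the box, as seen from the left edge of the empty layer $a$. Then
\[
G^{(a)}_{aa}=(I-\Omega)^{-1},\qquad\Omega=\begin{pmatrix}0&\rho^L\\ \rho^R&0\end{pmatrix},\qquad g_a=v_a^*\,\mathsf H\,v_a,
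\]
where $\mathsf H$ is the Hermitian part of $i(I-\Omega)^{-1}$. If $\Omega$ is unitary, then $\mathsf H=i(I-\Omega)^{-1}-iI/2$.

\emph{Step 1: attainable mirrors.} Call a unitary value of $\rho^R$ \emph{attainable} if it is the limit along a sequence of finite stacks with all $s_j\in\JJ$ and with $\|t\|\to0$. Use the same term for $\rho^L$.

Any neighborhood of an attainable value has probability bounded below, uniformly in large $m$. To see this, pick one stack far along the sequence. By (R), the layers nearest to $a$ are as close to it as we like with positive probability. The remaining layers change the reflection matrix by at most $\|t\|^2\|(I-\rho_1\rho)^{-1}\|$, where $\rho_1$ and $\rho$ are the two reflection matrices facing the junction. By Lemma~\ref{lem:minor}(b), the last norm is at most $C$ with conditional probability at least $1/2$.

\emph{Step 2: reaching $\JJ'$.} Apply Lemma~\ref{lem:decay}(a) to the uniform law on $[0,D]\times[0,\ell/2]\times\JJ$. We obtain an infinite sequence of such layers whose initial segments have $\|t\|\to0$. A subsequence gives an attainable $\rho^R(0)$. Now shift all these scatterers to the right by $\sigma\in[0,\ell/2]$. They stay in their layers, so
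\[
\rho^R(\sigma)=e^{i\kappa\sigma}\rho^R(0)\,e^{i\kappa\sigma},\qquad\kappa=\diag(\kappa_n),
\]
is attainable. Fix also an attainable $\rho^L$.

As $\sigma$ runs over $[0,\ell/2]$, the argument of $\det(\rho^L\rho^R(\sigma))$ increases by $M\ell\bar\kappa>4\pi M$. Some continuously chosen eigenphase of this unitary matrix therefore increases by more than $4\pi$. So $I-\Omega(\sigma)$ is singular for at least two values of $\sigma$. Such values are isolated, because $I-\Omega(\sigma)$ is analytic in $\sigma$ and invertible for $\im\sigma>0$. Take two consecutive ones. Both are poles of $\mathsf H(\sigma)$.

Away from the poles,
\[
\partial_\sigma\mathsf H=(I-\Omega^*)^{-1}Q\,(I-\Omega)^{-1},\qquad Q=-i\Omega^*\partial_\sigma\Omega=\diag\big(\kappa+(\rho^R)^*\kappa\rho^R,\ 0\big)\ge0 .
\]
Hence the leading coefficient at each pole is a nonzero semidefinite matrix. For almost every position $(x,y)$, the function $v^*\mathsf H(\sigma)v$ then has both poles and increases between them, so it takes every real value. Fix $\sigma$ and a position at which its value lies in $\JJ'$.

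\emph{Step 3: two nonzero entries.} The $+-$ block of $\mathsf H$ is $i((\rho^L)^*-\rho^R)^{-1}$. By Cramer's rule, the numerator of each of its diagonal entries is a nonzero linear combination of minors of $\rho^R$. Vary the first $m_0$ layers on the right, keeping layer $a$ empty and the rest of the sequence fixed. The resulting matrices $\rho^R$ are attainable. By Lemma~\ref{lem:minor}(a), almost all choices make these diagonal entries nonzero. A sufficiently small variation keeps $I-\Omega$ invertible and $v^*\mathsf Hv$ in $\JJ'$.

By Step 1 and continuity, there are an open set $O$ of positions and an event of probability at least $c$, determined by the layers other than $a$, on which
\[
v^*\mathsf Hv\in\JJ'\ \text{ for all }(x,y)\in O,\qquad|\mathsf H_{(n,+),(n,-)}|\ge c\ \text{ for all }n .
\]

\emph{Step 4: transversality.} Condition on the other layers, on this event. Let $\mathbf k_\alpha=(q_n,\pm\kappa_n)$ be the $2M$ wave vectors. As a function of the position of scatterer $a$, the derivative $\partial_\xi g_a(p_0)$ is a linear combination of
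\[
1,\qquad e^{i(\mathbf k_\alpha-\mathbf k_{\alpha'})\cdot(x,y)},\qquad y\,e^{i(\mathbf k_\alpha-\mathbf k_{\alpha'})\cdot(x,y)}\qquad(\alpha\ne\alpha').
\]
These functions are linearly independent, because the differences of wave vectors are distinct (Appendix~\ref{app:group}). By Eq.~\eqref{eq:v}, the coefficient of $ye^{2i\kappa_ny}$ is
\[
\frac{ik^2}{D\kappa_n}\,\mathsf H_{(n,+),(n,-)}\,\partial_\xi\kappa_n ,
\]
whatever the value of $\partial_\xi\mathsf H$. The gradients $\nabla\kappa_n=(k,-q_n)/\kappa_n$ are pairwise nonparallel and $M\ge2$. So one of these coefficients has modulus at least $c$, uniformly in $\xi$. By Eq.~\eqref{eq:small}, we have $|\partial_\xi g_a(p_0)|\ge c'$ on at least half of $O$, for some $c'>0$.
\end{proof}

\section{Counting the transparent points of a deep slab}\label{sec:count}

We now prove Theorem~\ref{thm:deep}(b). Let $p_0$ be a regular point that satisfies Eq.~\eqref{eq:sparse} and the conclusion of Lemma~\ref{lem:good}. Let $\mathbb D$ be the disc of radius $N^{-\theta}$ about $p_0$, and put $m=\lceil\log^2N\rceil$. In each of the two zones of Eq.~\eqref{eq:zones}, choose $R\ge cN/m$ layers whose boxes are disjoint. From now on $a$ and $b$ range over these layers.

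\subsection{Crossings of the resonance curves}

Write $\mathbf g=(g_a,g_b)$ and $\mathbf s=(s_a,s_b)$. For a large constant $C_2$, put $\delta=N^{-\theta}/(8C_2)$. Let $\mathcal L_{ab}$ be the event that
\begin{enumerate}
\item[(i)] both box Green's matrices satisfy $\|G_{jl}(p_0)\|\le m^{C_2}e^{-\gamma(p_0)|j-l|/2}$ for all $j,l$;
\item[(ii)] the Jacobian matrix $\nabla\mathbf g(p_0)$ and its inverse have norm at most $C_2$;
\item[(iii)] $|s_a-g_a(p_0)|\le\delta$ and $|s_b-g_b(p_0)|\le\delta$.
\end{enumerate}
This event depends only on the two boxes. We claim that
\begin{equation}\label{eq:PL}
\PP(\mathcal L_{ab})\ge c\delta^2 .
\end{equation}

By Lemma~\ref{lem:decay}(b), condition (i) holds with probability $1-o(1)$. The same lemma, summed over $j$, shows that outside an event of probability $CW^{-c}$ we have
\[
\|G^{(a)}_{aj}\|+\|G^{(a)}_{ja}\|\le We^{-\gamma(p_0)|j-a|/4}\quad\text{for all }j.
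\]
Since $\partial G=G(\partial\UU)G$, the gradient $\nabla g_a(p_0)$ is bounded in probability, uniformly in $m$.

By Lemma~\ref{lem:curve}, with probability at least $c$ the box around $a$ therefore satisfies (i), $g_a(p_0)\in\JJ'$ and $c\le|\nabla g_a(p_0)|\le C$. Given this box, apply the same argument to the independent box around $b$, with $\xi$ perpendicular to $\nabla g_a(p_0)$. This yields (i) and (ii), with $\mathbf g(p_0)\in\JJ'\times\JJ'$. The density of the strengths is bounded below on $\JJ$, so (iii) has conditional probability at least $c\delta^2$. This proves Eq.~\eqref{eq:PL}.

Let $\mathcal N$ be the number of pairs for which $\mathcal L_{ab}$ occurs. Two of these events are independent if they share no index. If they share one index, their intersection has probability at most $C\delta^3$, by (iii). Hence
\[
\EE\mathcal N\ge c(R\delta)^2,\qquad\operatorname{Var}\mathcal N\le C(R\delta)^2+C(R\delta)^3 .
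\]
Since $\theta<1$, we have $R\delta\to\infty$. By Chebyshev's inequality,
\begin{equation}\label{eq:many}
\PP\big(\mathcal N\ge c(R\delta)^2\big)\to1 .
\end{equation}

On $\mathcal L_{ab}$, Lemma~\ref{lem:stable} bounds the second derivatives of $\mathbf g$ on $\mathbb D$ by a power of $m$. So $\nabla\mathbf g=\nabla\mathbf g(p_0)+o(1)$ throughout $\mathbb D$. There is therefore a unique point $p_{ab}\in\mathbb D$ with $\mathbf g(p_{ab})=\mathbf s$, and it satisfies $|p_{ab}-p_0|\le N^{-\theta}/2$.

\subsection{Most crossings give a transparent point}

The crossing is a random point, so Lemma~\ref{lem:good} does not apply to it directly. Let $\mathcal B\subset\mathbb D$ be the set of points that are not good for $(a,b)$. Let $\mathbf f$ be either $\mathbf g$ or $\mathbf H=(H_{aa},H_{bb})$. Both $\mathcal B$ and $\mathbf f$ are determined by variables independent of $\mathbf s$. The image under $\mathbf f$ of $\{p\in\mathcal B:\|\nabla\mathbf f(p)\|\le2C_2\}$ has area at most $4C_2^2|\mathcal B|$. Since $\mathbf s$ has a bounded density,
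\begin{equation}\label{eq:area}
\PP\big(\exists\,p\in\mathcal B:\ \mathbf f(p)=\mathbf s,\ \|\nabla\mathbf f(p)\|\le2C_2\big)\le C\,\EE|\mathcal B|=o(\delta^2),
\end{equation}
uniformly in $(a,b)$.

Call a pair \emph{successful} if $\mathcal L_{ab}$ occurs and the event in Eq.~\eqref{eq:area} occurs for neither choice of $\mathbf f$. By Eqs.~\eqref{eq:many} and \eqref{eq:area} and Markov's inequality, with probability tending to one there are at least $c(R\delta)^2$ successful pairs.

Consider a successful pair. The point $p_{ab}$ is good. Extending the solution in the box by zero gives the resolvent identity
\[
G^\circ_{aa}-G^{(a)}_{aa}=\sum_\pm G^\circ_{a,\,a\pm(m+1)}\ \UU_{a\pm(m+1),\,a\pm m}\ G^{(a)}_{a\pm m,\,a},
\]
and likewise at $b$. Apply Lemma~\ref{lem:stable} to $G^\circ$ at $p_{ab}$ and to the two boxes at $p_0$. On the disc $|p-p_{ab}|\le N^{-4C_1}$ we obtain
\[
|\mathbf H-\mathbf g|+\|\nabla\mathbf H-\nabla\mathbf g\|\le N^Ce^{-\gamma(p_0)m/2}\le\varepsilon_N,\qquad\varepsilon_N=e^{-\gamma(p_0)m/4}.
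\]
The number $\varepsilon_N$ is smaller than any fixed power of $1/N$. By the inverse function theorem, there is a point $p_*$ within $C\varepsilon_N$ of $p_{ab}$ with $\mathbf H(p_*)=\mathbf s$. Moreover, $\nabla\mathbf H(p_*)$ and its inverse have norm at most $2C_2$. Because the pair is successful, $p_*$ is good. Lemma~\ref{lem:zero} now gives a transparent point within $C\varepsilon_N$ of $p_{ab}$, and this point lies in $\mathbb D$.

It remains to check that these points are distinct. Suppose that two different successful pairs $(a,b)$ and $(a',b')$ give the same point. Take $e\in\{a',b'\}\setminus\{a,b\}$. Since $g_e$ is $2C_2$-Lipschitz on $\mathbb D$, we get $|s_e-g_e(p_{ab})|\le C\varepsilon_N$. But $s_e$ is independent of $g_e$ and of the boxes around $a$ and $b$. So the probability that this inequality holds for any triple $(a,b,e)$ is at most $CN^3\varepsilon_N\to0$.

With probability tending to one, the disc $\mathbb D$ thus contains at least
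\[
c(R\delta)^2\ge c'N^{2-2\theta}/\log^4N
\]
transparent points. This proves Theorem~\ref{thm:deep}(b). The last assertion of the theorem follows by taking $\theta$ small. \qed

\section{A depth-independent bound for arbitrary stationary media}\label{sec:weyl}

We prove Theorem~\ref{thm:weyl} using the Foldy--Lax form of the model \cite{Fol}, with all amplitudes referred to the plane $y=0$. For an interval $\Lambda$ of layers, let $V_\pm$ be the matrices with columns $v^\pm(x_j,Y_j)$, $j\in\Lambda$. Define
\[
\mathsf K_{jl}=\frac{ik^2}{2D}\sum_n\frac1{\kappa_n}\,e^{iq_n(x_j-x_l)+i\kappa_n|Y_j-Y_l|}.
\]
If evanescent modes are kept, they enter this sum with $\kappa_n=i|\kappa_n|$. Their divergent contribution to the diagonal is replaced, as usual, by a regularized real value that is analytic in $k$ and independent of position. The evanescent part is Hermitian, so in both models
\begin{equation}\label{eq:optical}
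\frac{\mathsf K-\mathsf K^*}{2i}=\frac12\big(V_+^*V_++V_-^*V_-\big).
\end{equation}
A wave $f$ incident from the left induces sources $c$ that satisfy $(\diag(s_j)-\mathsf K)c=V_+^*f$. The reflected wave is $iV_-c$ and the transmitted wave is $f+iV_+c$. A reflectionless solution therefore exists exactly when
\[
\Delta_\Lambda(k)=\det\begin{pmatrix}\diag(s_j)-\mathsf K&-V_+^*\\ V_-&0\end{pmatrix}
\]
vanishes. By Eq.~\eqref{eq:optical}, such a solution is perfectly transmitted if $f\ne0$, and is a trapped mode if $f=0$.

The function $\Delta_\Lambda$ is analytic on the band. If it does not vanish identically, define its winding by
\[
w(\Lambda)=\frac1{2\pi}\int_{k_-}^{k_+}\im\frac{\Delta_\Lambda'(k)}{\Delta_\Lambda(k)}\,dk .
\]
The integrand is bounded, because at a real zero the singular part of $\Delta_\Lambda'/\Delta_\Lambda$ is real. We compare two ways of moving a slab one layer to the right.

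\subsection{Translating the slab}

Translate all scatterers by $\ell$ in $y$. This leaves $\mathsf K$ unchanged, and replaces $V_-$ by $EV_-$ and $V_+^*$ by $V_+^*E$. It thus multiplies $\Delta_\Lambda$ by $(\det E)^2$. By Eq.~\eqref{eq:omega}, it increases $w$ by exactly $\omega$. Consequently, for fixed $m$,
\begin{equation}\label{eq:wtilde}
\widetilde w_i=w([i+1,i+m])-i\,\omega\qquad(i=0,1,2,\dots)
\end{equation}
is one and the same function of the parameters of layers $i+1,\dots,i+m$.

\subsection{Adding and removing one scatterer}

The determinant $\Delta_{[1,N]}$ is affine in $s_N$, with slope $\Delta_{[1,N-1]}$. Replace $s_N$ by $s_N/u$ and multiply by $u$. The result is
\[
(1-u)\,s_N\Delta_{[1,N-1]}+u\,\Delta_{[1,N]} .
\]
Hence $Z_R$ counts the frequencies at which one of the two determinants vanishes or the ratio $\Delta_{[1,N]}/(s_N\Delta_{[1,N-1]})$ is real and negative.

Suppose that $Z_R$ is finite. Removing these frequencies from the band leaves at most $Z_R+1$ intervals. On each of them the ratio is continuous with values in $\CC\setminus(-\infty,0]$, so its argument changes by at most $2\pi$. This gives $|w([1,N])-w([1,N-1])|\le Z_R+1$. The same argument applies at the left end. Whenever $Z_L+Z_R$ is finite, the windings involved are therefore defined, and
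\begin{equation}\label{eq:slide}
\big|w([2,N])-w([1,N-1])\big|\le Z_L+Z_R+2 .
\end{equation}

\subsection{Comparing the two windings}

For part (a), we may assume that $\EE[Z_L+Z_R]<\infty$. Take $m=N-1$ in Eq.~\eqref{eq:wtilde}. Then Eq.~\eqref{eq:slide} reads
\[
|\widetilde w_1-\widetilde w_0+\omega|\le Z_L+Z_R+2 .
\]
By stationarity, $\widetilde w_0$ and $\widetilde w_1$ have the same law. Their difference is integrable, so it has mean zero: truncate both variables to $[-W,W]$, let $W\to\infty$, and use dominated convergence. Taking expectations gives $\omega\le\EE[Z_L+Z_R]+2$.

The existence of a reflectionless solution is unchanged by the mirror image $y\mapsto N\ell-y$. Indeed, trapped modes map to trapped modes. In their absence the scattering matrix is unitary, so its two reflection blocks have the same singular values. For i.i.d.\ layers with uniform positions independent of the strengths, the mirror image preserves the law of the slab and exchanges $Z_L$ and $Z_R$. Thus $\EE Z_R\ge\omega/2-1$.

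For part (b), take $m=\lfloor N/d\rfloor$. Suppose that every block of $m+1$ consecutive layers has $Z_L=Z_R=0$. Applying Eq.~\eqref{eq:slide} to each block gives $\widetilde w_{i+1}-\widetilde w_i\le2-\omega<0$. In particular
\[
\widetilde w_0>\widetilde w_m>\dots>\widetilde w_{(d-1)m}.
\]
These $d$ variables, set equal to zero where they are undefined, are i.i.d. So this ordering has probability at most $1/d!$. \qed

\appendix
\section*{Appendices}

\section{Derivation of Lemmas~\ref{lem:minor} and \ref{lem:decay}}\label{app:loc}

\subsection{The group generated by the transfer matrices}\label{app:group}

The $2M$ wave vectors $\mathbf k_\alpha=(q_n,\pm\kappa_n)$ lie on a circle. No two are antipodal, since $q\notin(\pi/D)\mathbb Z$. Two different oriented chords of a circle are equal as vectors only if their endpoints are antipodal to each other. Hence the differences $\mathbf k_\alpha-\mathbf k_{\alpha'}$, $\alpha\ne\alpha'$, are nonzero and distinct. It follows that the complex span of the matrices $X(x,y)=iJvv^*$ contains every off-diagonal matrix unit. These generate the Lie algebra $\mathfrak{sl}(2M,\CC)$.

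The Zariski closure of the semigroup generated by the support of $T_1$ is a group. The support of $(x,y,\beta)$ has positive measure, and $T$ is analytic in these variables. So this group contains $\mathsf E(I+\beta X(x,y))$ for all real $x,y,\beta$. It then contains every $\exp(\beta X)=I+\beta X$, and hence equals $SU(M,M)$.

We use the following theorem on products of random matrices \cite[Theorems 10.9 and 13.17]{BQ}; see also \cite{GM}. Consider i.i.d.\ elements of a connected real semisimple algebraic group, whose law has compact support generating a Zariski dense semigroup. Then the Cartan projection of a product of $m$ of them, divided by $m$, converges to a point in the interior of the Weyl chamber. Deviations of any fixed size have exponentially small probability.

For $SU(M,M)$, the Cartan projection is $(\chi_1,\dots,\chi_M)$, and the interior of the chamber is $\chi_1>\dots>\chi_M>0$. Since $\|t\|=1/\cosh\chi_M$, Lemma~\ref{lem:decay}(a) follows with $\gamma=\lim\chi_M/m$.

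\subsection{Proof of Lemma~\ref{lem:minor}}

Let $\pi$ be the $M$-th exterior power representation. Since $X$ has rank one, $\pi(I+\beta X)=I+\beta\,d\pi(X)$. The matrices $\pi(T_1)$ therefore span $\pi(\mathsf E)\mathcal A$, where $\mathcal A$ is the span of $I$ and all $d\pi(X(x,y))$.

We have $\mathsf EX(x,y)\mathsf E^{-1}=X(x,y-\ell)$, so $\pi(\mathsf E)$ normalizes $\mathcal A$. Let $T$ be the transfer matrix of $m_0$ layers, at most two of them empty. The span of the matrices $\pi(T)$ then contains $\pi(\mathsf E)^{m_0}\mathcal A^{m_0-2}$. The powers of $\mathcal A$ increase to the algebra generated by an irreducible representation of $\mathfrak{sl}(2M,\CC)$. By Burnside's theorem, this is the full matrix algebra. So for large $m_0$ the matrices $\pi(T)$ span all matrices. The same holds for $\pi(T^{-1})$, because $T^{-1}=JT^*J$.

If $\rho'$ is the backing reflector, then
\[
T^{-1}\begin{pmatrix}I\\ \rho'\end{pmatrix}=\begin{pmatrix}I\\ \rho\end{pmatrix}Y
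\]
for an invertible matrix $Y$ of bounded norm. Up to signs, the minors of $\rho$ are the maximal minors of $\binom I\rho$. Hence $\phi(\rho)\det Y$ is a matrix coefficient of $\pi(T^{-1})$ between two fixed vectors of norm at least $1$. By the spanning property, its norm as an analytic function of the layer parameters is at least $c$. Equation~\eqref{eq:small} gives part (a).

For part (b), each of the two inverses has norm at most $2^{M-1}/|\det(I-\rho_1\rho)|$. This determinant is a linear combination of minors of $\rho$ with constant term $1$. If the stack has at least $m_0$ layers, condition on all but the nearest $m_0$ and apply part (a) or its mirror image. If it has fewer, its transfer matrix is bounded, so $\|\rho\|\le1-c$ and the inverses are bounded. \qed

\subsection{Proof of Lemma~\ref{lem:decay}(b)}

A source in layer $l$ injects a right-going wave at the left edge of that layer and a left-going wave at its right edge. Consider one such injection $f$. Let $\rho^L$ and $\rho^R$ be the reflection matrices of the parts of $\Lambda$ on the two sides of the injection plane. If $f$ is right-going, the wave that enters the right part is $z^+=(I-\rho^L\rho^R)^{-1}f$. The other cases are analogous.

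Take a second plane further to the right. Let $t$ and $\rho'$ be the transmission matrix and the right-hand reflection matrix of the piece between the planes. Let $\rho''$ be the reflection matrix of what lies beyond it. The amplitudes at the second plane satisfy $\hat z^+=tz^++\rho'\hat z^-$ and $\hat z^-=\rho''\hat z^+$. Therefore
\begin{equation}\label{eq:series}
\hat z^+=(I-\rho'\rho'')^{-1}\,t\,(I-\rho^L\rho^R)^{-1}f,\qquad\|\hat z^-\|\le\|\hat z^+\| .
\end{equation}
Planes to the left are treated in the same way. If the piece contains emptied layers, split it there. Each junction adds one more factor of the form $(I-\rho'\rho'')^{-1}$.

Thus $\|G_{jl}\|$ is at most a sum of boundedly many products. Each product has boundedly many factors covered by Lemma~\ref{lem:minor}(b). It also has at most three transmission norms of stacks without empty layers, whose lengths add up to at least $|j-l|-C$. For such a stack of length $m$,
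\[
\PP\big(\|t\|>We^{-(1-\epsilon)\gamma m}\big)\le CW^{-c}.
\]
Indeed, the event is empty unless $W\le e^{\gamma m}$, and in that case Lemma~\ref{lem:decay}(a) gives the bound. A union bound over the factors completes the proof. \qed

\section{Derivation of Eq.~\eqref{eq:F}}\label{app:F}

Let $\UU$ belong to the slab with layers $a$ and $b$ emptied. Let $V$ be the two-column matrix that places $v_a$ in layer $a$ and $v_b$ in layer $b$, so that $K=iV^*(G^\circ-I/2)V$. We use the identity
\begin{equation}\label{eq:ward}
G^\circ+(G^\circ)^*-I=(G^\circ)^*(I-\UU^*\UU)\,G^\circ .
\end{equation}
The quadratic form of $I-\UU^*\UU$ is the outgoing power $\|(S_1z_1)^-\|^2+\|(S_Nz_N)^+\|^2$. Placing Eq.~\eqref{eq:ward} between $V^*$ and $V$ gives
\begin{equation}\label{eq:ImK}
K=H+\frac i2\,(A^*A+B^*B).
\end{equation}
Regard a wave $f\in\CC^M$ incident from the left as a source in $z_1^+$. Then $\UU^*f=0$, so $(G^\circ)^*f=f$. Placing Eq.~\eqref{eq:ward} between $V^*$ and $f$ gives
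\begin{equation}\label{eq:excite}
V^*G^\circ f=(A^*r^\circ+B^*t^\circ)f .
\end{equation}

Now restore the two scatterers, with sources $c=(c_a,c_b)$ as in Eq.~\eqref{eq:Sj}. The amplitudes satisfy $z=f+\UU z+i\,\UU Vc$, that is,
\[
z=G^\circ f+i(G^\circ-I)Vc .
\]
The reflected wave is $r^\circ f+iAc$. Since $V^*V=2\nu I$, Eqs.~\eqref{eq:Sj} and \eqref{eq:excite} give the condition on $c$:
\[
\big(\diag(s_a,s_b)-K\big)c=(A^*r^\circ+B^*t^\circ)f .
\]
Choose $f=-i(r^\circ)^{-1}Ac$, which makes the reflected wave vanish. By Eq.~\eqref{eq:ImK}, the condition on $c$ becomes $Fc=0$, with $F$ as in Eq.~\eqref{eq:F}. If this equation has a solution $c\ne0$, then $f\ne0$, because the slab has no trapped modes. The wavefront $f$ is then perfectly transmitted.

\end{document}
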